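\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\var}{var}
\newcommand{\F}{\mathcal{F}}
\newcommand{\floc}{\underline{f}^{\,\mathrm{loc}}_i}
\newcommand{\fpool}{\underline{f}^{\,\mathrm{pool}}_i}

\begin{document}

\title{Conservative estimators of local false discovery rates given any number of
p-values, with no skewness assumption and with excess of the smallest possible order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of a local false discovery rate (LFDR) that is too low overstates the evidence
against a null hypothesis. The rank-doubling estimators of Bickel avoid that error as the
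number $N$ of independent p-values diverges, provided that the LFDR is monotone and meets a
skewness condition. This paper gives an automatic estimator that needs only the monotonicity.
For every $N$ and every threshold, a hypothesis with a p-value below the threshold has its
LFDR underestimated with probability at most a chosen $\alpha$. As $\alpha$ slowly tends to
zero, the estimator converges to the smallest identifiable upper bound on the LFDR. For smooth
models such as that of two-sided normal tests, its relative excess over the bound is of order
$\delta$, where $N\delta^{3}=\log(1+\sqrt{\delta}/\alpha)$, and no estimator with the same
guarantee does better. In particular, the excess is of order $(N\alpha)^{-2/5}$ for
$\alpha\ge N^{-1/6}$, whereas bounds valid at each fixed p-value cannot improve on $N^{-1/3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two kinds of error rate dominate large-scale testing. The false discovery rate of
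\citet{BH1995} describes a list of rejections and can be controlled for any number of tests.
The local false discovery rate (LFDR) of \citet{Efron2001} describes a single hypothesis. It
involves an unknown density, so guarantees about its estimates are harder to obtain.

To state the problem, let $A_i=0$ if the $i$th of $N$ null hypotheses is true and $A_i=1$
otherwise, and let $P_i$ be its p-value. The pairs $(A_i,P_i)$ are independent and identically
distributed (IID), $P_i$ is uniform given $A_i=0$, and $P_i$ has marginal density $f$ and
distribution function $F$. With $\pi_0=\Pr(A_i=0)$, the LFDR is
\[
\varphi(p)=\Pr(A_i=0\mid P_i=p)=\pi_0/f(p).
\]
Write $P_{(1)}<\dots<P_{(N)}$ for the ordered p-values and $R_i$ for the rank of $P_i$.

\citet{Bickel2011} proposed estimating $\varphi(P_i)$ by a tail-area false discovery rate
estimate at twice the rank, the simplest version being
$1\wedge NP_{(2R_i)}/(2R_i)$ for $R_i\le N/2$ and $1$ otherwise. His Theorem 3 states that
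\begin{equation}\label{eq:bickel}
\lim_{N\to\infty}\Pr\bigl(\text{the $i$th estimate is at least }\varphi(P_i)\bigr)=1
\end{equation}
if $\varphi$ is nondecreasing and if, for every $t$, the conditional mean of $\varphi(P_i)$
given $P_i\le t$ is at least its conditional median. The result says nothing about a given $N$
or about the size of the overestimation. Its skewness condition cannot simply be deleted,
either. Take $\pi_0=0.9$, with $f=1.9$ on $(0,0.1]$ and $f=0.9$ on $(0.1,1]$. When $u=F(P_i)$
lies in $(0.19,0.5)$, the LFDR is $1$, but the estimate tends to $F^{-1}(2u)/(2u)<1$. The
limiting probability of underestimation is thus at least $0.31$.

Other conversions of tail-area rates to local rates were given by \citet{BickelRahal2021}.
Most finite-sample theory, however, concerns the estimator of \citet{Grenander1956}, used for
the LFDR by \citet{Strimmer2008}. \citet{Soloff2024} proved that thresholding it controls the
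expected LFDR of the last rejection and that this LFDR fluctuates at the rate $N^{-1/3}$; see
\citet{Xiang2026} and \citet{MostowXiang2026} for extensions. \citet{WadekarSoloff2026}
bounded its Brier regret. Those results do not bound the probability of underestimating the
individual LFDRs. Such bounds can be obtained from confidence bands and intervals for monotone
functions \citep{HengartnerStark1995,Dumbgen2003,CaiLowXia2013}, whose widths are of cube-root
order or more wherever the function has a nonzero slope.

The present paper shows that conservatism in the sense of \eqref{eq:bickel} costs less than the
cube-root rate, and it determines the cost. Theorem \ref{thm:main} replaces the limit in
\eqref{eq:bickel} with a bound $\alpha$ on the probability of underestimation. The bound holds
for every $N$, for every monotone LFDR, and within every lower tail of the p-values. The
theorem also bounds the excess of the estimates in smooth models. Theorem \ref{thm:lower}
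gives a lower bound of the same order, jointly in $N$ and $\alpha$, at each density with a
negative slope.

The gain is possible because \eqref{eq:bickel} averages over the location of $P_i$. The idea
of average coverage goes back to \citet{Wahba1983}. The closest earlier work is that of
\citet{CaiLowMa2014}, who showed in Gaussian regression that bands allowed to miss a small set
of points can adapt over a range of Lipschitz classes. Estimating the error of a pilot fit is
likewise the basis of adaptive confidence balls \citep{RobinsVaart2006}. The lower bound below
uses the random-perturbation method of minimax testing \citep{IngsterSuslina2003}, and its two
regimes correspond to the dense and sparse regimes of signal detection \citep{Baraud2002}. What
is added here is exact validity over all monotone densities, bounded or not, together with the
optimal dependence of the excess on $\alpha$.

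Section \ref{sec:cells} develops a bound for multinomial probabilities, which Section
\ref{sec:lfdr} turns into an LFDR estimator. Section \ref{sec:app} applies the results to two
models of p-values, and Section \ref{sec:disc} discusses their scope. The longer proofs are in
Appendix A.

\section{Estimation of interval probabilities}\label{sec:cells}

Throughout, $\alpha\in(0,1/2]$ and $\ell=\log(4/\alpha)$, so that $\ell>2$ and
$\ell/2\le\log(1+1/\alpha)\le\ell$.

For $k$ successes in $m$ trials, let $\underline\theta(k,m)$ and $\overline\theta(k,m)$ be the
one-sided limits of \citet{ClopperPearson1934}, each with error probability at most
$\alpha/4$. That is, $\underline\theta(k,m)$ is the $\alpha/4$ quantile of the
$\mathrm{Beta}(k,m+1-k)$ distribution, $\underline\theta(0,m)=0$, and
$\overline\theta(k,m)=1-\underline\theta(m-k,m)$. A binomial variable of mean $\mu$ is at least
$k\ge\mu$ with probability at most $e^{-(k-\mu)^2/2k}$ and is at most $k\le\mu$ with
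probability at most $e^{-(\mu-k)^2/2\mu}$. These Chernoff bounds give
\begin{equation}\label{eq:cp}
m\,\underline\theta(k,m)\ge k-\sqrt{2k\ell},\qquad
m\,\overline\theta(k,m)\le k+\sqrt{2k\ell}+2\ell.
\end{equation}

For $M>0$, define $\delta=\delta(M,\alpha)$ as the positive solution of
\begin{equation}\label{eq:delta}
M\delta^3=\log\bigl(1+\sqrt\delta/\alpha\bigr).
\end{equation}

\begin{lem}\label{lem:delta}
The solution is unique and has these properties.
\begin{enumerate}
\item[(i)] $\delta(M,\alpha)\le\delta(M/c,\alpha)\le c^{2/5}\delta(M,\alpha)$ for $c\ge1$.
\item[(ii)] If $M\ge\ell$, then $\delta\le1$. If $\delta\le1$, then
$(\ell/2M)^{2/5}\le\delta\le(\ell/M)^{1/3}$.
\item[(iii)] Up to absolute constant factors,
\[
\delta(M,\alpha)\asymp
\begin{cases}
(M\alpha)^{-2/5}&\text{if }\alpha\ge M^{-1/6};\\[2pt]
\bigl\{M^{-1}\log(1+\alpha^{-1}M^{-1/6})\bigr\}^{1/3}&\text{if }\alpha\le M^{-1/6}.
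\end{cases}
\]
\end{enumerate}
\end{lem}

Now let $(Y_1,\dots,Y_K)$ be multinomial with $n$ trials and probabilities
$\theta=(\theta_1,\dots,\theta_K)$, where $K=\lceil1/\delta(n,\alpha)\rceil$ is assumed to be
at least $2$. Call $x_j=1-K\theta_j$ the \emph{deficit} of cell $j$. The aim is one number that
exceeds all but a small fraction of the deficits. It will be computed from
\[
T=(1-K^{-2})^{-n}\sum_{j=1}^K(1-K^{-1})^{Y_j}-K.
\]
For $1\le j<K$ and $0\le x\le1$, let $\theta^{j,x}$ be the probability vector with $j$ entries
equal to $(1-x)/K$ and with the other entries equal to each other. Let $H_\theta$ be the
distribution function of $T$ under $\theta$, and let $H_{j,x}$ be that under $\theta^{j,x}$.
Given $\gamma\in(0,1]$, put $J=\gamma\alpha K/24$ and
\begin{equation}\label{eq:xhat}
\widehat x=\sup\bigl\{x\in[0,1]:H_{j,x}(T)>(J/j)^{3/2}\text{ for some }1\le j<K\bigr\},
\end{equation}
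with $\sup\emptyset=0$.

One probability vector \emph{majorizes} another if, for every $k$, the sum of its $k$ smallest
entries is no greater than the corresponding sum for the other. The same definition applies to
count vectors with a common total. A function is \emph{Schur-convex} if it preserves this
order, as every symmetric convex function does. \citet{Rinott1973} proved that the expectation
of a Schur-convex function of a multinomial vector is a Schur-convex function of $\theta$.
Related monotonicity underlies the unbiasedness of goodness-of-fit tests with equiprobable
cells \citep{CohenSackrowitz1975}.

\begin{prop}\label{pro:deficit}
If at least $j<K$ of the deficits are $x\ge0$ or more, then $H_\theta\le H_{j,x}$. Consequently,
for every $\theta$,
\[
E\bigl(\#\{j:x_j>\widehat x\}\bigr)\le\gamma\alpha K/8.
\]
\end{prop}

\begin{proof}
The sum of the $k$ smallest entries of $\theta$ is convex in $k$. It is $0$ at $k=0$, at most
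$j(1-x)/K$ at $k=j$, and $1$ at $k=K$. It therefore lies below the piecewise linear function
through those three values, which is the corresponding sum for $\theta^{j,x}$. Thus $\theta$
majorizes $\theta^{j,x}$. Since $T$ is symmetric and convex in the counts, the indicator of
$T>z$ is Schur-convex for every $z$, and Rinott's theorem gives the first claim.

Let $x$ be the $j$th largest deficit. The event $x>\widehat x$ is impossible unless $x>0$, in
which case $j<K$. On that event, $H_\theta(T)\le H_{j,x}(T)\le(J/j)^{3/2}$. Because
$\Pr(H_\theta(T)\le v)\le v$ for all $v\ge0$, the event has probability at most
$1\wedge(J/j)^{3/2}$. The sum over $j$ is at most $\int_0^\infty1\wedge(J/v)^{3/2}\,dv=3J$.
\end{proof}

The next lemma, proved in Appendix A along with Lemma \ref{lem:delta}, shows that $\widehat x$
is small when the cells are nearly equiprobable.

\begin{lem}\label{lem:xhat}
For all $\varepsilon,\gamma_0\in(0,1)$ there are constants $a$ and $K_0$ such that
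$\Pr(\widehat x>a/K)\le\varepsilon$ whenever $K\ge K_0$, $\alpha\ge K^{-5/9}$,
$\gamma\ge\gamma_0$, and $\max_j|x_j|\le n^{-0.42}$.
\end{lem}

\section{Estimation of local false discovery rates}\label{sec:lfdr}

\subsection{Additional notation}

Let $\F$ be the set of nonincreasing, left-continuous probability densities on $(0,1]$ with
$f(1)>0$. If $\pi_0=0$, then $\varphi=0$ and every nonnegative estimate is conservative. If
$\pi_0>0$ and $\varphi$ is nondecreasing, then $f$ has a version in $\F$ and $\pi_0\le f(1)$, so
\[
\varphi(p)\le\psi_f(p):=f(1)/f(p).
\]
Every $f\in\F$ also arises from a model with $\pi_0=f(1)$, in which $\varphi=\psi_f$. Hence
$\psi_f$ is the smallest upper bound on the LFDR that the distribution of the p-values
determines \citep[cf.][]{GenoveseWasserman2004}. An estimator is conservative for $\varphi$ in
all monotone models exactly when it is conservative for $\psi_f$ for all $f\in\F$.

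The length of an interval $B$ is $|B|$, and $F(B)=\int_Bf$. A \emph{block} is an interval
$(t/2,t]$ with $t\in\{1,1/2,1/4,\dots\}$. For $\Lambda\ge1$, call $f$
\emph{$\Lambda$-regular} on that block if it has three continuous derivatives on $[t/2,t]$ and
\[
F(t)\le\Lambda tf(t),\qquad
t^m|f^{(m)}(p)|\le\Lambda f(t)\quad(m=1,2,3;\ t/2\le p\le t).
\]
Call $f$ \emph{$\Lambda$-flat} if $f(1)\ge1/\Lambda$ and $f(p)\le f(1)+\Lambda(1-p)^2$ for
$p\ge1/2$. These two conditions will be used only to bound the excess of the estimator. Its
definition and its conservatism do not involve them.

\subsection{Conservative LFDR estimation}

The estimator for hypothesis $i$ combines an upper bound on $f(1)$ with two lower bounds on
$f(P_i)$.

The upper bound is a confidence-limit version of the estimator of \citet{Storey2002}. With
$w=1\wedge(\ell/N)^{1/5}$ and with $Y$ the number of the other $N-1$ p-values that exceed $1-w$,
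\[
\widehat\pi_i=1\wedge\overline\theta(Y,N-1)/w.
\]

The \emph{local bound} uses a spacing to the right of $P_i$, in the manner of
\citet{HengartnerStark1995}. With $k_r=\min\{N-r,\lceil r^{2/3}\ell^{1/3}\rceil\}$, it is $0$ if
$R_i=N$ and is otherwise
\[
\floc=\frac{\underline\theta(k_r,N)}{P_{(r+k_r)}-P_{(r)}},\qquad r=R_i.
\]

The \emph{pooled bound} is computed in the block $B$ containing $P_i$. Let $Y_B$ be the number
of the other p-values in $B$, list them in the order of their indices, and set
$n=\lfloor Y_B/2\rfloor$.
\begin{enumerate}
\item Divide $B$ into $d=\lceil n^{1/7}\rceil$ pieces of equal length. Let $e_1,\dots,e_{3d}$ be
an orthonormal basis, in $L^2(B)$, of the functions that are quadratic on each piece. The
\emph{pilot} is $\widehat g=\sum_m\bar e_me_m$, where $\bar e_m$ is the mean of $e_m$ over the
first $n$ listed p-values. It integrates to $1$, so $\gamma:=|B|\inf_B\widehat g\le1$.
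\item With $K=\lceil1/\delta(n,\alpha)\rceil$, cut $B$ from left to right into intervals
$B_1,\dots,B_K$, each having $\widehat g$-integral $1/K$. Count the next $n$ listed p-values in
these cells, and compute $\widehat x$ from \eqref{eq:xhat}.
\item If $P_i\in B_j$ with $j<K$, set
\[
\fpool=\frac{\underline\theta(Y_B,N-1)\,(1-\widehat x)}{K\,|B_{j+1}|}.
\]
\end{enumerate}
If $n=0$, $\gamma\le0$, $K=1$, or $P_i\in B_K$, then $\fpool=0$.

The LFDR estimate, taken to be $1$ if the denominator vanishes, is
\begin{equation}\label{eq:est}
\widehat\varphi_i=1\wedge\frac{\widehat\pi_i}{\floc\vee\fpool}.
\end{equation}
Its only input besides the p-values is $\alpha$. For $N=2$, for example, the smaller p-value
receives the estimate $1\wedge(P_{(2)}-P_{(1)})/(1-\sqrt{1-\alpha/4})$.

\begin{thm}\label{thm:main}
Let $P_1,\dots,P_N$ be IID with density $f\in\F$.
\begin{enumerate}
\item[(a)] For every $N\ge1$, $\alpha\in(0,1/2]$, and $t\in(0,1]$,
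\[
\Pr\bigl(\widehat\varphi_i<\varphi(P_i)\mid P_i\le t\bigr)\le
\Pr\bigl(\widehat\varphi_i<\psi_f(P_i)\mid P_i\le t\bigr)\le\alpha.
\]
\item[(b)] If $f$ is fixed and $N\to\infty$ with $\alpha\to0$ and $\ell/N\to0$, then
$\widehat\varphi_i\to\psi_f(P_i)$ in probability.
\item[(c)] For all $\Lambda\ge1$ and $\varepsilon>0$ there is a constant
$C=C(\Lambda,\varepsilon)$ with the following property. If $f$ is $\Lambda$-regular on the block
$B=(t/2,t]$ and $M=NF(t)\ge C\ell$, then
\[
\Pr\Bigl(\widehat\varphi_i>\{1+C\delta(M,\alpha)\}\,\frac{\widehat\pi_i}{f(P_i)}
\Bigm|P_i\in B\Bigr)\le\varepsilon.
\]
If $f$ is also $\Lambda$-flat, the same holds with $\psi_f(P_i)$ in place of
$\widehat\pi_i/f(P_i)$.
\end{enumerate}
\end{thm}

Appendix A contains the proof. With $t=1$ and $\alpha\to0$, part (a) gives \eqref{eq:bickel}
without the skewness condition and uniformly over the monotone models. Smaller values of $t$
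ensure that the errors do not concentrate on the hypotheses of most interest. Among the
p-values below any fixed threshold, the expected number with underestimated LFDRs is at most
$\alpha$ times the expected total. In part (c), the effective sample size $M$ is the expected
number of p-values below $t$.

Raising estimates preserves part (a). It therefore survives replacing $\widehat\pi_i$ with $1$,
and it survives making the estimates monotone by a running maximum, as \citet{Bickel2011} does.

\subsection{Unavoidable conservatism}

The excess in Theorem \ref{thm:main}(c) cannot be reduced in order, even by an estimator
designed for one particular density.

\begin{thm}\label{thm:lower}
For all $\Lambda\ge1$ and $\varepsilon>0$ there are constants $c,C>0$ with the following
property. Let $t\in(0,1]$, let $I\subset[t/\Lambda,t]$ be a closed interval, and let $f\in\F$ be
differentiable on $I$ with $-tf'\ge f/\Lambda$ there. Suppose $M=NF(t)\ge C\ell$. Let
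$\varphi_i^*$ be any estimator, possibly randomized, based on $P_1,\dots,P_N$.
\begin{enumerate}
\item[(a)] If $\Pr_g(\varphi_i^*<\psi_g(P_i)\mid P_i\le t)\le\alpha$ for all $g\in\F$, then
\begin{equation}\label{eq:lower}
\Pr\nolimits_f\bigl(\varphi_i^*<\{1+c\,\delta(M,\alpha)\}\psi_f(P_i),\ P_i\in I\mid P_i\le t\bigr)
\le\alpha+\varepsilon.
\end{equation}
\item[(b)] If $\Pr_g(\varphi_i^*<\psi_g(P_i)\mid P_i)\le\alpha$ almost surely for all $g\in\F$,
then \eqref{eq:lower} holds with $(\ell/M)^{1/3}$ in place of $\delta(M,\alpha)$.
\end{enumerate}
\end{thm}

The proof, in Appendix A, uses only densities with $g(1)=f(1)$, so knowledge of that number
would not help. Part (b) is the familiar cube-root barrier, stated here for comparison. It
applies to any estimator obtained by evaluating at $P_i$ a pointwise or simultaneous upper
confidence band computed from the other p-values.

\begin{cor}\label{cor:rate}
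Let $f\in\F$ have three continuous derivatives on $(0,1]$, with $f'<0$ on $(0,1)$ and
$f'(1)=0$. Let $N\to\infty$ with $\alpha\to0$ and $\ell/N\to0$. Then $\widehat\varphi_i$
satisfies \eqref{eq:bickel}, and
\[
\widehat\varphi_i/\psi_f(P_i)-1=O_P\bigl(\delta(N,\alpha)\bigr).
\]
Conversely, suppose $\varphi_i^*$ underestimates the LFDR with probability at most $\alpha$ in
every monotone model. Then for every $\varepsilon>0$ there is a $c>0$ such that
\[
\liminf_{N\to\infty}\Pr\nolimits_f\bigl(\varphi_i^*/\psi_f(P_i)-1\ge c\,\delta(N,\alpha)\bigr)
\ge1-\varepsilon.
\]
\end{cor}

\begin{proof}
Finitely many blocks carry all but an arbitrarily small part of the mass of $f$. For some
$\Lambda$, the density is $\Lambda$-regular on each of them and is $\Lambda$-flat. Apply Theorem
\ref{thm:main}(a,c) and Lemma \ref{lem:delta}(i). For the converse, apply Theorem
\ref{thm:lower}(a) with $t=1$ and with $I\subset(0,1)$ of mass close to $1$.
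\end{proof}

With $\alpha=1/\log N$, for instance, the estimator is asymptotically conservative with an
excess of order $(\log N/N)^{2/5}$. By Lemma \ref{lem:delta}(iii), an excess of smaller order
than $N^{-1/3}$ is attainable if and only if $\alpha N^{1/6}\to\infty$.

\section{Application to two models of p-values}\label{sec:app}

In the simulation model of \citet{Bickel2011}, each statistic is $\chi^2$ with one degree of
freedom and has noncentrality $\Delta>0$ under the alternative hypothesis. This is the model of
two-sided normal tests. If $z(p)$ is the upper $p/2$ quantile of the standard normal
distribution, then
\[
f(p)=\pi_0+(1-\pi_0)e^{-\Delta/2}\cosh\bigl(\sqrt\Delta\,z(p)\bigr).
\]
The function $z$ is smooth on $(0,1]$, with $z'<0$ and $z(1)=0$. Corollary \ref{cor:rate}
therefore applies whenever $\pi_0<1$, although $f$ is unbounded.

For a model with few alternatives, take $f(p)=\pi_0+(1-\pi_0)\kappa p^{\kappa-1}$ with
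$\kappa\in(0,1)$ fixed and $1-\pi_0\le N^{-2/5}$. This density is $\Lambda$-regular on every
block, with $\Lambda$ depending only on $\kappa$, because $F(t)\le tf(t)/\kappa$ and each
derivative is a multiple of a power of $p$. For $M\ge\ell$, Lemma \ref{lem:delta}(ii) gives
$1-\pi_0\le\delta(M,\alpha)$. Since $\widehat\pi_i\le1$, Theorem \ref{thm:main}(c) then bounds
the relative excess over the true LFDR by a multiple of $\delta(M,\alpha)$. On a block where
$\varphi\le1/2$,
\[
-tf'(p)\ge(1-\kappa)\{f(p)-\pi_0\}\ge(1-\kappa)f(p)/2.
\]
For small $\alpha$, Theorem \ref{thm:lower}(a) shows that this order is necessary there, however
small $M/N$ may be.

\section{Discussion}\label{sec:disc}

The estimator \eqref{eq:est} has the conservatism property of \citet{Bickel2011} under fewer
assumptions and with an explicit error probability at every $N$. Its limit is the lowest
possible, and in smooth models it approaches that limit at the best possible rate.

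The two lower bounds on the density have different roles. The local bound serves small samples,
rough densities, and very small $\alpha$. The pooled bound checks a smooth fit against many
narrow cells at once. No single cell has enough data to reveal a deficit of order $N^{-2/5}$,
but a fixed fraction of such cells is detectable. The proof of Theorem \ref{thm:main}(a) uses no
property of the pilot other than its being a density computed from the first part of the list.
A parametric fit could thus be substituted, and its misspecification would not endanger
conservatism.

The results have limits. Optimality is proved up to constant factors, and no numerical study
is reported, so the sample size at which the pooled bound starts to improve on the local bound
is not assessed. The pooled bound depends on the order in which the hypotheses are listed, which
must not be chosen from the data. Without flatness at $1$ or sparsity, the error of
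$\widehat\pi_i$ may dominate the excess. Finally, the p-values are assumed to be independent, as
they are in Bickel's theorem.

\begin{thebibliography}{99}\small

\bibitem[Baraud(2002)]{Baraud2002}
Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8,
577--606.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y., Hochberg, Y., 1995. Controlling the false discovery rate: a practical and
powerful approach to multiple testing. J. R. Stat. Soc. B 57, 289--300.

\bibitem[Bickel(2011)]{Bickel2011}
Bickel, D.R., 2011. Simple estimators of false discovery rates given as few as one or two
p-values without strong parametric assumptions. arXiv:1106.4490.

\bibitem[Bickel and Rahal(2021)]{BickelRahal2021}
Bickel, D.R., Rahal, A., 2021. Correcting false discovery rates for their bias toward false
positives. Commun. Stat. Simul. Comput. 50, 3699--3713.

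\bibitem[Cai et al.(2014)]{CaiLowMa2014}
Cai, T.T., Low, M., Ma, Z., 2014. Adaptive confidence bands for nonparametric regression
functions. J. Amer. Statist. Assoc. 109, 1054--1070.

\bibitem[Cai et al.(2013)]{CaiLowXia2013}
Cai, T.T., Low, M.G., Xia, Y., 2013. Adaptive confidence intervals for regression functions
under shape constraints. Ann. Statist. 41, 722--750.

\bibitem[Clopper and Pearson(1934)]{ClopperPearson1934}
Clopper, C.J., Pearson, E.S., 1934. The use of confidence or fiducial limits illustrated in the
case of the binomial. Biometrika 26, 404--413.

\bibitem[Cohen and Sackrowitz(1975)]{CohenSackrowitz1975}
Cohen, A., Sackrowitz, H.B., 1975. Unbiasedness of the chi-square, likelihood ratio, and other
goodness of fit tests for the equal cell case. Ann. Statist. 3, 959--964.

\bibitem[D\"umbgen(2003)]{Dumbgen2003}
D\"umbgen, L., 2003. Optimal confidence bands for shape-restricted curves. Bernoulli 9,
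423--449.

\bibitem[Efron et al.(2001)]{Efron2001}
Efron, B., Tibshirani, R., Storey, J.D., Tusher, V., 2001. Empirical Bayes analysis of a
microarray experiment. J. Amer. Statist. Assoc. 96, 1151--1160.

\bibitem[Genovese and Wasserman(2004)]{GenoveseWasserman2004}
Genovese, C., Wasserman, L., 2004. A stochastic process approach to false discovery control.
Ann. Statist. 32, 1035--1061.

\bibitem[Grenander(1956)]{Grenander1956}
Grenander, U., 1956. On the theory of mortality measurement, II. Skand. Aktuarietidskr. 39,
125--153.

\bibitem[Hengartner and Stark(1995)]{HengartnerStark1995}
Hengartner, N.W., Stark, P.B., 1995. Finite-sample confidence envelopes for shape-restricted
densities. Ann. Statist. 23, 525--550.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models.
Springer, New York.

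\bibitem[Mostow and Xiang(2026)]{MostowXiang2026}
Mostow, S., Xiang, D., 2026. Adaptive procedures for boundary FDR control. arXiv:2603.26955.

\bibitem[Rinott(1973)]{Rinott1973}
Rinott, Y., 1973. Multivariate majorization and rearrangement inequalities with some
applications to probability and statistics. Israel J. Math. 15, 60--77.

\bibitem[Robins and van der Vaart(2006)]{RobinsVaart2006}
Robins, J., van der Vaart, A., 2006. Adaptive nonparametric confidence sets. Ann. Statist. 34,
229--253.

\bibitem[Soloff et al.(2024)]{Soloff2024}
Soloff, J.A., Xiang, D., Fithian, W., 2024. The edge of discovery: controlling the local false
discovery rate at the margin. Ann. Statist. 52, 580--601.

\bibitem[Storey(2002)]{Storey2002}
Storey, J.D., 2002. A direct approach to false discovery rates. J. R. Stat. Soc. B 64, 479--498.

\bibitem[Strimmer(2008)]{Strimmer2008}
Strimmer, K., 2008. A unified approach to false discovery rate estimation. BMC Bioinformatics 9,
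303.

\bibitem[Wadekar and Soloff(2026)]{WadekarSoloff2026}
Wadekar, A.S., Soloff, J.A., 2026. Calibration without labels in multiple testing.
arXiv:2606.19737.

\bibitem[Wahba(1983)]{Wahba1983}
Wahba, G., 1983. Bayesian ``confidence intervals'' for the cross-validated smoothing spline.
J. R. Stat. Soc. B 45, 133--150.

\bibitem[Xiang et al.(2026)]{Xiang2026}
Xiang, D., Soloff, J.A., Fithian, W., 2026. A frequentist local false discovery rate. Biometrika
113, asaf083.

\end{thebibliography}

\section*{Appendix A: Additional proofs}

\subsection*{Proof of Lemma \ref{lem:delta}}

Equation \eqref{eq:delta} reads
$M=\delta^{-5/2}\cdot\delta^{-1/2}\log(1+\sqrt\delta/\alpha)$, and the second factor decreases in
$\delta$. The right-hand side thus decreases from $\infty$ to $0$, at least as fast as
$\delta^{-5/2}$. This gives uniqueness and (i). Its value at $\delta=1$ is at most $\ell$, so
$M\ge\ell$ implies $\delta\le1$. For $\delta\le1$, concavity of the logarithm gives
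$\sqrt\delta\,\ell/2\le\log(1+\sqrt\delta/\alpha)\le\ell$, which proves (ii).

For (iii), put $L=M\delta^3$ and $z=\alpha^{-1}M^{-1/6}$, so that $L=\log(1+zL^{1/6})$. If
$z\le1$, then $L\le z^{6/5}\le1$, whence $L\ge zL^{1/6}\log2$ and $L\asymp z^{6/5}$. If $z\ge1$
and $L\ge1$, then $\log(1+z)\le L\le\log(1+z)+L/6$. If $z\ge1$ and $L<1$, concavity gives
$1>L^{5/6}\ge\log(1+z)\ge\log2$. In both of the last two cases, $L\asymp\log(1+z)$.

\subsection*{Proof of Lemma \ref{lem:xhat}}

The constant $a\ge128$ will be chosen first and $K_0$ afterward. Limits are taken as
$K\to\infty$, uniformly over the allowed parameters, and $C$ denotes absolute constants. Put
\[
\delta=\delta(n,\alpha),\quad L=n\delta^3,\quad\lambda=n/K^3,\quad\sigma=1/(K^2-1),\quad
s=\sqrt K\,Le^L.
\]
Since $1\le K\delta\le2$, we have $L/8\le\lambda\le L$. Also,
$\alpha\sqrt K(e^L-1)=\sqrt{K\delta}\in[1,\sqrt2]$. Together with $Le^L\ge e^L-1$, this yields
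\begin{equation}\label{eq:L}
\alpha\sqrt K\,Le^L\ge1,\qquad 1/L\le1+\alpha\sqrt K,\qquad
e^L\le1+\frac{\sqrt2}{\alpha\sqrt K}\le K
\end{equation}
for large $K$. Hence $n\le K^3\log K$. Lemma \ref{lem:delta}(ii) gives $K\le2n^{2/5}$, so
$n\to\infty$ and $n^{-0.42}\le2/K$.

\paragraph{Moments.}
Consider any $\theta$ with $\max_j|x_j|\le a/K$. Let $X_1,\dots,X_n$ be the cell labels of the
trials, and put $u_j=1+\sigma x_j$, $\tau=K\sigma$, and $Z_{mj}=1\{X_m=j\}-\theta_j$. Then
\[
T+K=\sum_{j=1}^K\prod_{m=1}^n(u_j-\tau Z_{mj})
=\sum_{S\subset\{1,\dots,n\}}(-\tau)^{|S|}\sum_{j=1}^Ku_j^{n-|S|}\prod_{m\in S}Z_{mj}.
\]
Because $\sum_jx_j=0$,
\begin{equation}\label{eq:mean}
E(T)=\sum_j(u_j^n-1-n\sigma x_j),
\end{equation}
and each summand is nonnegative by Bernoulli's inequality.

The terms indexed by different sets $S$ are orthogonal. For nonempty $S$ and constants $c_j$,
the variable $\sum_jc_j\prod_{m\in S}Z_{mj}$ is obtained from
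$\sum_jc_j\prod_{m\in S}1\{X_m=j\}$ by centering in each coordinate. Centering is an orthogonal
projection, so the second moment is at most $\sum_jc_j^2\theta_j^{|S|}$. When $|S|=1$, each $c_j$
may first be replaced by $c_j-1$, since $\sum_jZ_{mj}=0$. Finally,
\[
n\tau^2\theta_j=\lambda(1-x_j)(1-K^{-2})^{-2}\le2L\min(1,u_j^2)
\]
for large $K$. Using $\binom nk\le n^k/k!$ and $\sum_{k\ge2}(2L)^k/k!\le2L^2e^{2L}$, we obtain
\begin{equation}\label{eq:var}
\var(T)\le2L\sum_j(u_j^{n-1}-1)^2+2L^2e^{2L}\sum_ju_j^{2n}.
\end{equation}

\paragraph{The true probabilities.}
Here $n\sigma|x_j|\le y_0:=2n^{0.58}/K^2$. From $n\le K^3\log K$ it follows that $y_0\to0$ and
that $Ky_0^2=4\lambda n^{0.16}\le L\sqrt K$ for large $K$. Thus $|u_j^{n-1}-1|\le2y_0$ and
$u_j^{2n}\le e^2$. Equations \eqref{eq:mean} and \eqref{eq:var} give $E(T)\le Ky_0^2\le s$ and
$\var(T)\le25s^2$. With $b=1+5/\sqrt\varepsilon$, Chebyshev's inequality shows that
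\begin{equation}\label{eq:Tsmall}
\Pr(T>bs)\le\varepsilon.
\end{equation}

\paragraph{The least favorable probabilities.}
Now take $\theta^{j,x}$ with $x=a/K$ and $J/3\le j\le K/2$. Put $y=n\sigma x\ge aL/8$ and
$G=(1+\sigma x)^n-1-y$. Restricting the integral remainder in Taylor's formula to $[x/2,x]$
gives
\[
G\ge n(n-1)\sigma^2\frac{x^2}{8}\Bigl(1+\frac{\sigma x}{2}\Bigr)^{n-2}\ge\frac{y^2}{16}e^{y/8}.
\]
Since $a\ge128$, this and \eqref{eq:L} imply
\begin{equation}\label{eq:G}
y^2\le16G,\qquad G\ge2^{-10}a^2L^2e^{2L}\ge2^{-10}a^2\frac{s}{\alpha K}.
\end{equation}
By \eqref{eq:mean}, $E(T)\ge jG$. As $j\ge\gamma_0\alpha K/72$, we have $jG\ge2bs$ if $a$ is
large enough.

In each of the $j$ deficient cells, $(u^{n-1}-1)^2\le(G+y)^2\le2G^2+32G$ and
$u^{2n}\le2+2(G+y)^2$. In each other cell, $u\le1$ and $|u^{n-1}-1|\le yj/(K-j)$, and the sum of
the squares of these bounds is at most $jy^2\le16jG$. Therefore, \eqref{eq:var} gives
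\[
\var(T)\le4s^2+CL(1+L)e^{2L}j(G+G^2).
\]
Chebyshev's inequality and \eqref{eq:G} yield
\[
H_{j,a/K}(bs)\le\frac{4\var(T)}{(jG)^2}\le\frac{C}{a^4}\Bigl(\frac{\alpha K}{j}\Bigr)^2
+\frac{CW}{j},\qquad W=1+\frac1L+L(1+L)e^{2L}.
\]
By \eqref{eq:L} and $\alpha\ge K^{-5/9}$,
\[
\frac{W}{\alpha^{3/2}K}\le\frac{1}{\sqrt{\alpha K}}
+C(\log K)^2\Bigl(\frac1{\alpha^{3/2}K}+\frac1{\alpha^{7/2}K^2}\Bigr)
\le K^{-2/9}+C(\log K)^2\bigl(K^{-1/6}+K^{-1/18}\bigr),
\]
which tends to $0$. Hence $W/j=o(1)(\alpha K/j)^{3/2}$. Moreover,
$(\alpha K/j)^2\le(72/\gamma_0)^{1/2}(\alpha K/j)^{3/2}$. Choosing $a$ and then $K_0$ large, we
conclude that
\[
H_{j,a/K}(bs)\le\{J/(3j)\}^{3/2}\qquad(J/3\le j\le K/2).
\]

For any $J<j<K$ and $a/K\le x\le1$, let $j'=\min(j,\lfloor K/2\rfloor)\ge j/3$. Proposition
\ref{pro:deficit} gives $H_{j,x}(bs)\le H_{j',a/K}(bs)\le(J/j)^{3/2}$. For $j\le J$, the same
upper bound on $H_{j,x}(bs)$ is trivial. Thus $T\le bs$ implies $\widehat x\le a/K$, and
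\eqref{eq:Tsmall} completes the proof.

\subsection*{Proof of Theorem \ref{thm:main}}

Let $U_{(r)}=F(P_{(r)})$, which are uniform order statistics. For $r<N$, put
$D_r=P_{(r+k_r)}-P_{(r)}$ and $V_r=U_{(r+k_r)}-U_{(r)}$. Then
$V_r\sim\mathrm{Beta}(k_r,N+1-k_r)$, and monotonicity of $f$ gives
\begin{equation}\label{eq:sandwich}
f(P_{(r+k_r)})D_r\le V_r\le f(P_{(r)})D_r.
\end{equation}

\paragraph{Part (a).}
We show that four events each have probability at most $\alpha/4$ given $P_i\le t$, and that
$\widehat\varphi_i\ge\psi_f(P_i)$ outside them.

The first is $\widehat\pi_i<f(1)$. Since $f(1)\le1$ and $wf(1)\le F((1-w,1])$, it requires the
failure of an upper binomial limit that is independent of $P_i$. The second is
$\underline\theta(Y_B,N-1)>F(B)$, which has probability at most $\alpha/4$ given $P_i$.

The third is $\floc>f(P_i)$. By \eqref{eq:sandwich}, it implies $V_r<\underline\theta(k_r,N)$ at
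$r=R_i$. Given $U_{(r)}=u$, the variable $V_r$ is $1-u$ times a beta variable whose law does not
depend on $u$. So the conditional probability of $V_r<\underline\theta(k_r,N)$ is nondecreasing
in $u$, whereas $1\{u\le F(t)\}$ is nonincreasing. Oppositely monotone functions of one random
variable have nonpositive covariance. By symmetry in the indices,
\[
\Pr\bigl(\floc>f(P_i),\,P_i\le t\bigr)
\le\frac1N\sum_{r<N}\frac\alpha4\Pr\bigl(U_{(r)}\le F(t)\bigr)\le\frac\alpha4F(t).
\]

For the fourth event, fix a block $B$. Condition on which of the other p-values lie in $B$ and
on the $n$ values used for the pilot. If the cells are defined, their counts are multinomial
with $\theta_j=F(B_j)/F(B)$. The fourth event is that $P_i\in B_j$ for some $j<K$ with
$x_{j+1}>\widehat x$. Let $\mu(p)$ be its probability given $P_i=p$. Neither the cells nor
$\widehat x$ depend on the position of $P_i$ within $B$, and $|B_j|\le|B|/(\gamma K)$.
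Proposition \ref{pro:deficit} and Fubini's theorem therefore give $\int_B\mu\le\alpha|B|/8$.

Every interval $(0,v]$ is covered by blocks of total length at most $2v$, so
$\int_0^v\mu\le\alpha v/4$. The sets $\{p\le t:f(p)>y\}$ are intervals starting at $0$.
Integrating over $y\ge0$ yields $\int_0^t\mu f\le\alpha F(t)/4$, as required.

Outside the second and fourth events, either $\fpool=0$ or
\[
\fpool\le\frac{F(B)(1-x_{j+1})}{K|B_{j+1}|}=\frac{F(B_{j+1})}{|B_{j+1}|}\le f(P_i),
\]
because $B_{j+1}$ lies to the right of $P_i$. Outside all four events, then,
$\widehat\varphi_i\ge1\wedge f(1)/f(P_i)=\psi_f(P_i)$.

\paragraph{Part (b).}
By (a), only an upper bound on $\widehat\varphi_i$ is needed. Here $w\to0$ and
$\ell/(Nw)=w^4$. Chebyshev's inequality and \eqref{eq:cp} give
\begin{equation}\label{eq:pi}
\widehat\pi_i\le F((1-w,1])/w+O_P(w^2),
\end{equation}
and the right-hand side tends to $f(1)$. Next, $NV_r$ has mean and variance at most $k_r$, so
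\begin{equation}\label{eq:V}
\Pr\bigl(NV_r>k_r+v\sqrt{k_r}\bigr)\le v^{-2}\qquad(v>0).
\end{equation}
The rank $R_i$ is independent of the order statistics, and $R_i/N\to F(P_i)\in(0,1)$. At
$r=R_i$, it follows that $k_r/N\to0$ and $k_r/\ell\to\infty$ in probability. Thus
$\underline\theta(k_r,N)/V_r\ge1-o_P(1)$ by \eqref{eq:cp} and \eqref{eq:V}, and
$D_r\le V_r/f(1)\to0$. Since $f$ is almost surely continuous at $P_i$, \eqref{eq:sandwich} gives
$\floc\ge f(P_i)-o_P(1)$.

\paragraph{Part (c).}
Write $\delta=\delta(M,\alpha)$. All probabilities are conditional on $P_i\in B$. We discard
finitely many events, each of probability at most a small multiple of $\varepsilon$. Constants
depend only on $\Lambda$ and $\varepsilon$, and $M/\ell$ is taken to be as large as needed.
Regularity implies
\[
f(t)\le f\le(1+\Lambda)f(t)\ \text{ on }B,\qquad F(t)/(2\Lambda)\le F(B)\le F(t).
\]
The first assertion will follow from $\floc\vee\fpool\ge(1-C\delta)f(P_i)$.

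\emph{The local bound.}
Given $P_i=p\in B$, the variable $R_i-1$ is binomial with $N-1$ trials and probability
$F(p)\in[F(t)/2,F(t)]$. So we may assume $M/4\le R_i\le2M$. Let
$k^*=\lceil(2M)^{2/3}\ell^{1/3}\rceil$. At most $k^*$ of the p-values in $B$ have fewer than
$k^*$ p-values above them in $B$. By symmetry, $P_i$ is one of them with probability at most
$k^*/\{NF(B)\}\le2\Lambda k^*/M$, which is small. Likewise, by \eqref{eq:V}, the probability
that $r=R_i\le2M$ and $NV_r>k_r+v\sqrt{k_r}$ is at most $2Mv^{-2}/\{NF(B)\}\le4\Lambda v^{-2}$.

After these events are discarded, $k=k_{R_i}$ is of order $M^{2/3}\ell^{1/3}$ and
$P_{(R_i+k)}\in B$. At $r=R_i$,
\[
\frac{\underline\theta(k,N)}{V_r}\ge1-C\sqrt{\ell/k},\qquad
\frac{D_r}{t}\le\frac{V_r}{tf(t)}\le\frac{\Lambda V_r}{F(t)}\le\frac{Ck}{M}.
\]
The bound on $f'$ gives $f(P_{(r+k)})\ge(1-\Lambda D_r/t)f(P_i)$. By \eqref{eq:sandwich},
\[
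\floc\ge\{1-C(\ell/M)^{1/3}\}f(P_i).
\]
If $\alpha\le\delta^{11/20}$, then $M\delta^3\ge\log(1+\alpha^{-1/11})\ge\ell/22$, so the local
bound suffices.

\emph{The pooled bound.}
Suppose instead that $\alpha>\delta^{11/20}$. By Chebyshev's inequality and \eqref{eq:cp}, we
may assume
\[
M/(8\Lambda)\le n\le M,\qquad
\underline\theta(Y_B,N-1)\ge\bigl(1-C\sqrt{\ell/M}\bigr)F(B).
\]
Lemma \ref{lem:delta} gives $\sqrt{\ell/M}\le2\delta$ and $K\asymp1/\delta$. Since
$5/9>11/20$ and $\delta$ is small, $K$ is large and $\alpha\ge K^{-5/9}$.

Condition on which p-values lie in $B$, and temporarily rescale $B$ to unit length. Those
p-values are IID with a density $g$ that lies between $1/(1+\Lambda)$ and $1+\Lambda$ and that
has $|g'''|\le\Lambda$. The mean of $\widehat g$ is the projection of $g$ on the piecewise
quadratics. That projection has operator norm at most $9$ in the supremum norm, as its
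expansion in Legendre polynomials shows. Taylor's theorem then bounds the bias of $\widehat g$
by $Cd^{-3}\le Cn^{-3/7}$.

On each piece, $\widehat g-E\widehat g$ is a combination of three Legendre polynomials bounded
by $1$. Each coefficient is a centered mean of $n$ IID variables that are bounded by $5d$ and
have variance at most $Cd$. For any fixed $c\in(0,1)$, Bernstein's inequality shows that some
coefficient exceeds $cn^{-0.42}$ in absolute value with probability at most
$6d\exp(-c'n^{0.16}/d)$, where $c'>0$. This tends to $0$ because $1/7<0.16$. As $3/7>0.42$, we
may assume
\[
\sup|g/\widehat g-1|\le n^{-0.42},\qquad\gamma\ge\gamma_0:=1/(2+2\Lambda).
\]
Every cell has $\widehat g$-integral $1/K$, so $\max_j|x_j|\le n^{-0.42}\le2/K$. By Lemma
\ref{lem:xhat}, we may assume $\widehat x\le a/K$. We may also assume $P_i\notin B_K$, since that
cell has conditional probability at most $2/K$.

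Return to the original scale, and let $P_i\in B_j$. Then
\[
\fpool=\frac{\underline\theta(Y_B,N-1)}{F(B)}\cdot\frac{1-\widehat x}{1-x_{j+1}}\cdot
\frac{F(B_{j+1})}{|B_{j+1}|}.
\]
The first two factors are at least $1-C\delta$. Because $|B_j|+|B_{j+1}|\le t/(\gamma_0K)$, the
bound on $f'$ makes the third at least $\{1-\Lambda/(\gamma_0K)\}f(P_i)$. This proves the first
assertion.

\emph{Flat densities.}
If $f$ is $\Lambda$-flat, then $F((1-w,1])/w\le f(1)+\Lambda w^2\le1+\Lambda$, as $w\le1/2$ for
large $M/\ell$. The bound \eqref{eq:pi} thus holds uniformly over such densities. Since
$f(1)\ge1/\Lambda$ and $w^2=(\ell/N)^{2/5}\le2\delta$, we may assume
$\widehat\pi_i\le(1+C\delta)f(1)$, which proves the second assertion.

\subsection*{Proof of Theorem \ref{thm:lower}}

\paragraph{Perturbations.}
Choose $\zeta\in(0,1/4]$ with $5\zeta+\sqrt{2\zeta}\le\varepsilon$. Let $\beta$ be continuously
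differentiable with compact support in $(0,1)$, with $\int\beta=0$, and with $\beta\le-1$ on a
set of measure at least $1-\zeta$. For $h\le\zeta$ to be specified, cut $I$ into intervals
$I_1,\dots,I_m$ of $F$-mass $hF(t)$ and a remainder of smaller mass. Then $m\le1/h$. With $a_j$
the left endpoint of $I_j$, define
\[
\beta_j(p)=c_0h\,\beta\Bigl(\frac{F(p)-F(a_j)}{hF(t)}\Bigr),\qquad
f_\xi=f\cdot\Bigl(1+\sum_j\xi_j\beta_j\Bigr)\quad\text{for }\xi\in[-1/\zeta,1]^m.
\]
On $I$ we have $f(p)\le F(t)/p\le\Lambda F(t)/t$. Hence $c_0=c_0(\zeta,\Lambda)>0$ can be chosen
so that
\[
c_0\sup|\beta|\le\zeta^2,\qquad|\xi_j\beta_j|\le\zeta,\qquad|\xi_j\beta_j'|\le1/(2\Lambda t).
\]
Then $(\log f_\xi)'\le0$ on $I$. The $\beta_j$ have disjoint supports inside $I$ and satisfy
$\int\beta_jf=0$. It follows that $f_\xi\in\F$, that $f_\xi(1)=f(1)$, and that $f_\xi$ gives
$(0,t]$ the mass $F(t)$. The number $\nu=N\int\beta_j^2f$ does not depend on $j$, and
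$\nu\le Mh^3$.

Let $S_j=\{p:\beta_j(p)\le-c_0h\}$ and $S=\bigcup_jS_j$, so that
$F(I\setminus S)\le2\zeta F(t)$. Let $E_p$ be the event that
$\varphi_i^*<(1+c_0h)\psi_f(p)$ when $P_i$ is set to $p$. It depends on the other $N-1$ p-values
and on any randomization. Let $Q_\xi$ be their law under $f_\xi$, so that $Q_0$ is their law
under $f$. If $\xi_j=1$ and $p\in S_j$, then $\psi_{f_\xi}(p)\ge(1+c_0h)\psi_f(p)$, and $E_p$ is
an underestimation under $f_\xi$. In both parts, it suffices to prove
\begin{equation}\label{eq:goal}
\frac1{F(t)}\int_SQ_0(E_p)f(p)\,dp\le\alpha+3\zeta+\sqrt{2\zeta}.
\end{equation}

Suppose $\xi_j=1$, and let $\xi^\circ$ be $\xi$ with that coordinate set to $0$. The $\chi^2$
divergence of $Q_{\xi^\circ}$ from $Q_\xi$ is
$\{1+\int(\beta_jf)^2/f_\xi\}^{N-1}-1\le e^{2\nu}-1$. By the Cauchy--Schwarz inequality, every
event $E$ satisfies
\begin{equation}\label{eq:single}
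Q_{\xi^\circ}(E)\le Q_\xi(E)+\sqrt{(e^{2\nu}-1)Q_\xi(E)}.
\end{equation}

\paragraph{Part (a).}
Let $\delta=\delta(M,\alpha)$, $L=M\delta^3$, and $h=c_1\delta$. Take $c_1$ so small that
$c_1\le\zeta$, $c_1^3\le\zeta^2/4$, and $\exp(c_1^5/\zeta^4)\le1+\zeta^2$. Then
$2\nu\le\nu/\zeta^2\le L/4$. Take $C$ so large that $\sqrt\delta\le\zeta^2/4$. Put
\[
\rho=\min\{1-\zeta,\ \alpha e^{L/4}/\zeta\}.
\]
Let the $\xi_j$ be independent, equal to $1$ with probability $\rho$ and to $-\rho/(1-\rho)$
otherwise. They have mean $0$, absolute value at most $1/\zeta$, and variance
$\rho/(1-\rho)\le\alpha e^{L/4}/\zeta^2$.

Let $\overline Q_j$ be the mixture of the laws $Q_\xi$ after $\xi_j$ is set to $0$. With $\xi'$
an independent copy of $\xi$, the second moment of its likelihood ratio with respect to $Q_0$ is
\[
E\Bigl(1+\frac\nu N\sum_{k\ne j}\xi_k\xi_k'\Bigr)^{N-1}
\le\Bigl\{1+\nu^2e^{\nu/\zeta^2}(E\xi_1^2)^2\Bigr\}^m
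\le\exp\Bigl(\frac{c_1^5L^2e^{3L/4}\alpha^2}{\zeta^4\delta}\Bigr).
\]
The first inequality uses $1+v\le e^v\le1+v+v^2e^{|v|}$. By \eqref{eq:delta},
$\delta=\alpha^2(e^L-1)^2\ge\alpha^2L^2e^L$. The second moment is therefore at most
$1+\zeta^2$, and $|\overline Q_j(E)-Q_0(E)|\le\zeta$ for every event $E$.

For $p\in S_j$, let $q(p)=E\{Q_\xi(E_p)\mid\xi_j=1\}$, and let $\bar q=\int_Sqf/F(t)\le1$.
Averaging the assumed conservatism over $\xi$ and using $f_\xi\ge(1-\zeta)f$ gives
\[
\rho(1-\zeta)\bar q\le\alpha.
\]
Now average \eqref{eq:single} over the other coordinates of $\xi$ and then over $p$. By Jensen's
inequality, the left-hand side of \eqref{eq:goal} is at most
\[
\zeta+\bar q+\sqrt{(e^{L/4}-1)\bar q}.
\]
If $\rho<1-\zeta$, then $\bar q\le2\zeta e^{-L/4}$, and \eqref{eq:goal} follows. If
$\rho=1-\zeta$, then $\alpha+\sqrt\delta=\alpha e^L\ge\zeta/2$. In that case $\alpha\ge\zeta/4$,
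so $e^L-1=\sqrt\delta/\alpha\le\zeta$. Also, $\bar q\le\alpha/(1-\zeta)^2\le\alpha+2\zeta$, and
\eqref{eq:goal} follows again. Part (a) holds with $c=c_0c_1$.

\paragraph{Part (b).}
Let $h=c_1(\ell/M)^{1/3}$ with the same $c_1$, and let $\xi$ be the $j$th unit vector. By
assumption, $Q_\xi(E_p)\le\alpha$ for almost every $p\in S_j$. Convexity of the exponential
function gives
\[
\alpha(e^{2\nu}-1)\le2c_1^3\alpha(e^\ell-1)\le8c_1^3\le2\zeta.
\]
Thus \eqref{eq:single} yields $Q_0(E_p)\le\alpha+\sqrt{2\zeta}$ for almost every $p\in S$, which
proves \eqref{eq:goal}.

\end{document}
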